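# The Round Complexity of Hypothesis Selection from (Almost) Linearly Many Scheffé Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, we choose one of $n$ known distributions so that its total variation distance to an unknown distribution $P$ is at most $\alpha\cdot\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}$ is the distance of the best one. Aliakbarpour, Bun, and Smith (NeurIPS 2024) obtained $\alpha=4$ with high probability from $\tilde O(n)$ queries to the masses of Scheffé sets, using polylogarithmically many rounds of adaptivity. We determine how far this number of rounds can be reduced.

Consider algorithms that make $\tilde O(n)$ such queries and fail with probability at most $1/n$. For every $\alpha<4$ and every sufficiently small constant $\epsilon$, we prove that they need $\Omega(\log n/\log\log n)$ rounds. This holds even if the answers are exact and $\mathsf{OPT}$ is given, and with $\mathsf{OPT}$ given it is tight for $3\le\alpha<4$. At $\alpha=4$, we give an algorithm with $\mathrm{poly}(1/\epsilon)$ rounds, independent of $n$, that does not know $\mathsf{OPT}$. The algorithm uses the Hilbert-space geometry of total variation. Some such geometry is necessary: if only the triangle inequality is available, the threshold for a constant number of rounds is exactly $5$.

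## 1 Introduction

Let $H_1,\dots,H_n$ be known distributions, and suppose we observe data from an unknown distribution $P$. We want a hypothesis whose total variation (TV) distance to $P$ is at most $\alpha\cdot\mathsf{OPT}+\epsilon$. The classical methods compare two hypotheses on their *Scheffé set*, the set where one density exceeds the other. Comparing all pairs gives $\alpha=3$ from $O(\log n/\epsilon^2)$ samples [DL01, MS08]. No smaller factor is possible with a sample size independent of the domain [BKM19, AACS26].

The all-pairs method is expensive, but its comparisons can be made simultaneously. Faster methods let earlier answers determine which pairs to compare next. Aliakbarpour, Bun, and Smith [ABS24] gave the first almost linear-time algorithms with $\alpha<5$. Motivated by federated learning, they also counted *rounds of adaptivity*. For a rate $\eta\in(1/n,1/4)$, their Corollary B.1 achieves $\alpha=4$ with high probability using $\tilde O(n/\eta)$ queries in $O(\log_{1/\eta}^2(n)\log(1/\epsilon))$ rounds. For this bound to be constant, the number of queries must exceed $n$ by a polynomial factor. We ask:

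*What is the best accuracy parameter achievable, with high probability, by $\tilde O(n)$ Scheffé queries in a number of rounds independent of $n$?*

The answer is exactly $4$. Below $4$, almost logarithmically many rounds are needed. At $4$, the dependence on $n$ can be removed entirely. See Table 1.

**Why rounds are a separate resource.** When $\mathsf{OPT}$ is given, $\tilde O(n)$ queries already suffice for $\alpha=3$ with high probability [AACS26, Theorem 1.4]. Our lower bound holds in this setting, so it cannot follow from a lower bound on the total number of queries.

Table 1: Scheffé-query algorithms with failure probability $1/n$ and a small constant $\epsilon$.

| Result | $\alpha$ | Queries | Rounds | Note |
|---|---|---|---|---|
| [MS08] | 3 | $O(n^2)$ | 1 | |
| [ABS24] | 4 | $\tilde O(n)$ | $O((\log n/\log\log n)^2)$ | |
| Theorem 1 | $<4$ | $\tilde O(n)$ | $\Omega(\log n/\log\log n)$ | Even if $\mathsf{OPT}$ is given |
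| Theorem 2 | 4 | $\tilde O(n)$ | $O(1)$ | |
| Theorem 3 | 3 | $\tilde O(n)$ | $O(\log n/\log\log n)$ | $\mathsf{OPT}$ is given |
| Theorem 4 | $<5$ | $\tilde O(n)$ | $\Omega(\log n/\log\log n)$ | General metrics |
| Theorem 4 | 5 | $\tilde O(n)$ | 4 | General metrics |

### 1.1 Problem Setup

The hypotheses form an indexed family, with repetitions allowed, and $\mathsf{OPT}:=\min_i\|H_i-P\|_{\mathrm{TV}}$. For $i\le j$, let $\mathcal S_{i,j}=\mathcal S_{j,i}:=\{x:H_i(x)<H_j(x)\}$. The algorithm accesses the instance only through *Scheffé queries*. A query is a triple $(i,j,k)$, and it returns:

1. the masses $H_i(\mathcal S_{i,j})$, $H_j(\mathcal S_{i,j})$, and $H_k(\mathcal S_{i,j})$;
2. an estimate $\hat P(\mathcal S_{i,j})$ within $\epsilon':=\epsilon/8$ of $P(\mathcal S_{i,j})$.

The table $\hat P$ is fixed before the algorithm tosses its coins. By Hoeffding's inequality, the empirical frequencies of $s=O(\log(n/\delta)/\epsilon^2)$ samples form such a table with probability $1-\delta$. Each query then takes $O(s)$ time.

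Rounds are defined in [ABS24] for queries that return only $|H_i(\mathcal S_{i,j})-\hat P(\mathcal S_{i,j})|$. We also return the masses from which this number is computed. Our algorithms never use the third index $k$. Allowing it only strengthens the lower bound.

**Definition 1.1.** An *$(\alpha,\epsilon,\delta)$-proper learner* outputs, for every instance and every admissible table $\hat P$, a hypothesis $\hat H$ such that $\|\hat H-P\|_{\mathrm{TV}}\le\alpha\cdot\mathsf{OPT}+\epsilon$ with probability at least $1-\delta$. For positive integers $r$ and $q$, it has *$r$ rounds and width $q$* if it asks its queries in at most $r$ batches of at most $qn$ queries each. A batch may depend on the answers to earlier batches.

### 1.2 Main theorems

**Theorem 1.** *Let $\alpha\in[1,4)$, $K=\lceil 8/(4-\alpha)\rceil$, and $\epsilon\le 1/(4K^2)$. Every $(\alpha,\epsilon,\delta)$-proper learner that uses Scheffé queries with $r$ rounds and width $q$ satisfies*
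$$(2qr)^{210r}\ \ge\ \min\{n,1/\delta\}.\tag{1}$$
*This holds even if $\hat P=P$ and the learner is given $\mathsf{OPT}$.*

**Theorem 2.** *For all $\gamma,\epsilon,\delta\in(0,1)$, there is a $(4+\gamma,\epsilon,\delta)$-proper learner that makes $n\cdot\mathrm{poly}(1/\gamma)\cdot(\log^2n+\log(1/\delta))$ Scheffé queries in $O(\gamma^{-10})$ rounds. Apart from the queries, it uses $n\cdot\mathrm{poly}(1/\gamma,\log(n/\delta))$ arithmetic operations. For $\gamma=\epsilon/2$, it is a $(4,\epsilon,\delta)$-proper learner.*

**Theorem 3.** *Suppose $\mathsf{OPT}$ is given, $n\ge2$, and $q\ge\ln^2(2n^2/\delta)$. There is a $(3,\epsilon,\delta)$-proper learner with width $O(q)$ and $O(1+\log n/\log q)$ rounds.*

Fix $\alpha\in[3,4)$ and a small enough $\epsilon$, and let $\delta=1/n$. For $\log^3n\le q\le n$, Theorems 1 and 3 show that the round complexity at width $O(q)$ with known $\mathsf{OPT}$ is $\Theta(\log n/\log q)$.

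Our last result concerns the *metric model* of Section 2. It retains only the properties of Scheffé sets that the analysis in [ABS24] uses.

**Theorem 4.** *In the metric model, $\alpha=5$ is achievable with $O(n(\log^2n+\log(1/\delta)))$ queries in four rounds. For $\alpha<5$ and $\epsilon<(5-\alpha)/5$, every learner in this model satisfies (1), even if it is given $\mathsf{OPT}$.*

**Remark 5.** Theorem 1 concerns small failure probabilities. It gives no growing bound when $1/\delta\le\mathrm{poly}(q)$, and it does not cover algorithms that inspect individual samples or density values. We prove tightness below $4$ only for known $\mathsf{OPT}$. We have not optimized the exponent in Theorem 2, and we leave open whether its number of rounds must grow as $\gamma\to0$.

### 1.3 Other related work

Aamand, Aliakbarpour, Chen, and Silwal [AACS26] improved the factor-$3$ algorithm of [ABS24] to $\tilde O(n/(\delta\epsilon^2))$ time. Zou [Zou26] and Aamand et al. [AAC+26] then reached $O(n\log(n/\delta)/\epsilon^2)$ time. The latter paper and [KST26] also treat improper learning. These three papers sample from the hypotheses and examine many densities at each sampled point, so they lie outside our model. They run $\Theta(\log(n/\delta)/\epsilon^2)$ successive multiplicative-weights updates.

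Rounds have also been studied under local privacy. Gopi et al. [GKK+20] and Pour, Ashtiani, and Asoodeh [PAA24] obtain larger constant factors in $O(\log\log n)$ rounds. The former also study lower bounds for one-bit adversarial comparators. That is a different oracle, and we do not use those bounds. Kamath et al. [KPRW25] obtain factor $13$ from one round of $\tilde O(n^{3/2})$ queries to $P$, after polynomial-time preprocessing of the hypotheses. Our model also counts queries to the hypotheses.

We use several known ideas. Solving a problem on about $\sqrt n$ random elements and then collecting the few violators goes back to parallel selection and linear programming [Rei85, Cla95]. The embedding of $L_1$ into squared Hilbert distance is classical [DeL97]. Lemma B.3 adapts the Frank–Wolfe construction of core-sets [Cla10] and Maurey's sparsification argument. Almost equal densities are used to mislead Scheffé sets in the lower bounds of [MS08]. Theorem 3 is the seed boosting of [ABS24] run at one threshold. Since [AACS26] already gives almost linear time for known $\mathsf{OPT}$, we include it only for its round count.

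## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $d(i,j)=\|H_i-H_j\|_{\mathrm{TV}}$. Let $H_{i^*}$ be a closest hypothesis to $P$. Querying the *row* of $i$ means querying all pairs that contain $i$.

**Semi-distances:** Following [ABS24], let $\hat w_j(H_i)=|H_i(\mathcal S_{i,j})-\hat P(\mathcal S_{i,j})|$ and $\hat W(H_i)=\max_j\hat w_j(H_i)$. A query reveals both semi-distances of its pair, and also $d(i,j)=|H_i(\mathcal S_{i,j})-H_j(\mathcal S_{i,j})|$. We have
$$\hat W(H_i)\le\|H_i-P\|_{\mathrm{TV}}+\epsilon',\qquad d(i,j)\le\hat w_j(H_i)+\hat w_i(H_j).\tag{2}$$

**The metric model:** Here $P,H_1,\dots,H_n$ are points of an arbitrary metric space of diameter at most $1$, whose metric replaces TV. A query $(i,j)$ returns $d(i,j)$ and two fixed nonnegative numbers $\hat w_j(H_i)$ and $\hat w_i(H_j)$. The only promise is (2).

**Means and variances:** Let $\phi(i)$ be the indicator of $\{(x,y):0\le y<H_i(x)\}$, divided by $\sqrt2$ and viewed in $L_2$. Then $\|\phi(i)-\phi(j)\|^2=d(i,j)$. For a distribution $\mu$ on indices, put
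$$m(\mu)=\mathbf E_{j\sim\mu}\,\phi(j),\qquad \mathrm{Var}(\mu)=\mathbf E_{j\sim\mu}\|\phi(j)-m(\mu)\|^2.$$
For independent $i\sim\mu$ and $j\sim\mu'$,
$$\mathbf E\,d(i,j)=\|m(\mu)-m(\mu')\|^2+\mathrm{Var}(\mu)+\mathrm{Var}(\mu').\tag{3}$$
Hence variances, distances between means, and inner products of differences of means can all be computed from queried distances.

## 3 Overview of our techniques

For this section, take $\mathsf{OPT}$ as the unit of distance and ignore estimation error.

### 3.1 Background: certifying a candidate

Say that $j$ *threatens* a candidate $c$ if $d(c,j)>\alpha-1$. If the optimal hypothesis does not threaten $c$, then $c$ is an acceptable output. We can dismiss a threat $j$ by finding a semi-distance of $H_j$ larger than $1$. If this is too expensive, we can try $j$ as the next candidate. Seed boosting in [ABS24] follows such a chain of candidates, and the question is whether the chain can be shortened.

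### 3.2 The lower bound for $\alpha<4$

We identify hypotheses with edges of a layered directed graph. An edge is threatened by the edges that leave its head. A query reveals nothing unless its edges share an endpoint, so the algorithm advances by about one layer per round. The out-degrees decrease rapidly from layer to layer. As a result, every candidate it reaches has more threats than it can afford to dismiss. We then make one undismissed threat optimal.

This picture must be realized by distributions whose Scheffé masses do not reveal the optimal edge. We use random signs to set the distances. We add a region where all densities nearly agree and their order is governed by a cyclic shift. The two regions leak equal and opposite amounts about the optimum, so the leaks cancel exactly.

### 3.3 The algorithm with $\alpha=4$

Seed boosting reduces the *number* of threats by a factor comparable to the width, so its number of rounds depends on $n$. We instead reduce the *radius* of the threats in Hilbert space.

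Suppose the threats lie in a ball whose center is the mean of a few hypotheses. We query those hypotheses as new candidates. A variance inequality (Lemma B.4) shows that either the old threats, or the threats to some new candidate, fit into smaller balls once refuted hypotheses are removed. The squared radius drops by an amount independent of $n$. The inequality needs threats to lie at distance greater than $3$, which is where $\alpha=4$ comes from.

## A Lower bounds

A *layout* assigns to every $j\in[n]$ a directed edge on a finite node set $V$. Nodes have integer depths, and the head of each edge is one level deeper than its tail. Two indices *touch* if their edges share an endpoint. Index $k$ *follows* $j$ if the tail of $k$ is the head of $j$. An index is *terminal* if nothing follows it. A *touch query* on two distinct indices returns both edges if they touch, and "no" otherwise.

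**Lemma A.1.** *Fix an integer $K\ge2$. For every layout and terminal index $*$, there are distributions $H_1,\dots,H_n,P$ on a finite domain such that:*

1. *$\mathsf{OPT}=(K+1)/(4K^2)$.*
2. *If $*$ follows $j$, then $\|H_j-P\|_{\mathrm{TV}}=(4K-2)/(4K^2)$.*
3. *The exact answer to a Scheffé query $(i,j,k)$ is determined by the touch queries among $i,j,k$, through a rule that depends on neither the layout nor $*$.*

**Lemma A.2.** *Let $\Delta=(2qr)^{210r}$ and $n\ge\Delta$. There is a distribution on layouts with a terminal index $*$ that has the following property. Every deterministic algorithm with $r$ rounds of at most $3qn$ touch queries outputs an index followed by $*$ with probability at least $1/\Delta$.*

*Proof of Theorem 1.* Assume $n\ge\Delta$, since otherwise (1) holds. Draw a layout from Lemma A.2 and apply Lemma A.1. Each Scheffé query can be simulated by three touch queries in the same round. The value of $\mathsf{OPT}$ is the same in all instances. Averaging over the learner's coins, there is an instance on which it outputs some $j$ followed by $*$ with probability at least $1/\Delta$. For such $j$,
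$$\|H_j-P\|_{\mathrm{TV}}-\alpha\cdot\mathsf{OPT}=\frac{(4-\alpha)(K+1)-6}{4K^2}\ge\frac{2}{4K^2}>\epsilon.$$
Thus $\delta\ge1/\Delta$. $\square$

*Proof of the lower bound in Theorem 4.* For distinct indices, set $d(i,j)=4/5$ if one follows the other, and $d(i,j)=2/5$ otherwise. Place $P$ at distance $1/5+d(*,j)$ from $H_j$. This is a metric. For $k\ne j$, set $\hat w_k(H_j)=3/5$ if $k$ follows $j$, and $1/5$ otherwise.

Since $*$ is terminal, (2) holds. Touch queries determine all answers. We have $\mathsf{OPT}=1/5$, while an index followed by $*$ is at distance $1$ from $P$. Now apply Lemma A.2 as above. $\square$

### A.1 Proof of Lemma A.1

**Construction:** For $b\in\{0,1\}$, let $a_b(j)$ be the endpoint of $j$ whose depth has parity $b$. Put $e_b(j)=1$ if this endpoint is the head, and $e_b(j)=0$ if it is the tail.

The domain has two *slices*, $b=0$ and $b=1$. Each slice consists of a *sign part* $\{\pm1\}^V$ and an *order part* $\mathbb Z_K^V\times\{\pm1\}$. Let $\lambda$ give mass $1/4$ to each of the four parts, uniformly within the part. In slice $b$, for a point $Z$ of the sign part and a point $(U,\zeta)$ of the order part, define
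$$X_j=(-1)^{e_b(j)}Z_{a_b(j)},\qquad G_j=\big(U_{a_b(j)}+e_b(j)\big)\bmod K\ \in\{0,\dots,K-1\}.$$
Let $\beta=2(K-1)/K^2$ and $\xi=2/(K^2(K-1))$. With respect to $\lambda$, the distribution $H_j$ has density $1+f_j$ and $P$ has density $1+f$, where:

| | Sign part | Order part |
|---|---|---|
| $f_j$ | $\beta X_j$ | $\xi\,\zeta\, G_j$ |
| $f$ | $\beta X_*$ | $-\zeta\cdot\mathbf 1[G_*=K-1]$ |

These functions are bounded by $1$ in absolute value. The map $Z\mapsto-Z$, $\zeta\mapsto-\zeta$ preserves $\lambda$ and negates all of them. So the densities are valid.

**Distances:** On an order part, $|f-f_j|=\mathbf 1[G_*=K-1]+\xi G_j$. Its mean is $(K+1)/K^2$ for every $j$. Hence
$$\|H_j-P\|_{\mathrm{TV}}=\frac{K+1}{4K^2}+\frac\beta8\sum_{b}\mathbf E|X_*-X_j|,$$
where each expectation is taken in slice $b$. The minimum is attained at $j=*$, which proves item 1. If $*$ follows $j$, then $X_j=-X_*$ in one slice, and the two signs are independent in the other. The sum is then $2+1=3$, which proves item 2.

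**Masses under the hypotheses:** Within a slice, indices at different nodes have independent variables. An index that is alone at its node has a uniform sign and a uniform residue, whatever its value of $e_b$. So the touch queries among $i,j,k$ determine the joint law of $(f_i,f_j,f_k)$ under $\lambda$. They therefore determine the masses of $\mathcal S_{i,j}$ under $\lambda,H_i,H_j$, and $H_k$.

**Mass under $P$:** Let $i<j$. By the sign symmetry,
$$P(\mathcal S_{i,j})=\lambda(\mathcal S_{i,j})+\frac12\int f\,\mathrm{sgn}(f_j-f_i)\,d\lambda=\lambda(\mathcal S_{i,j})+\frac{\Gamma_0+\Gamma_1}8,$$
where $\mathrm{sgn}(0)=0$ and, in slice $b$,
$$\Gamma_b=\frac{K-1}{K^2}\,\mathbf E[X_*(X_j-X_i)]-\frac1K\,\mathbf E\big[\mathrm{sgn}(G_j-G_i)\mid G_*=K-1\big].$$
We fix $b$ and drop it from the notation. Because $*$ is terminal, an index $\ell$ with $a(\ell)=a(*)$ and $e(\ell)\ne e(*)$ must have $e(\ell)=1$ and $e(*)=0$. For such an index, $X_\ell=-X_*$, and $G_\ell=0$ whenever $G_*=K-1$.

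*Case 1: $a(i)\ne a(j)$.* If neither node is $a(*)$, both expectations vanish. Otherwise, since $\Gamma$ is antisymmetric in $i$ and $j$, we may assume $a(j)=a(*)$. Then $X_i$ and $G_i$ are uniform and independent of the variables of $j$ and $*$. If $e(j)=e(*)$, the two expectations are $1$ and $(K-1)/K$. If $e(j)\ne e(*)$, they are $-1$ and $-(K-1)/K$. In every subcase, $\Gamma=0$.

*Case 2: $a(i)=a(j)$ and $e(i)=e(j)$.* The variables of $i$ and $j$ coincide, so $\Gamma=0$.

*Case 3: $a(i)=a(j)$ and $e(i)\ne e(j)$.* By antisymmetry, assume $e(j)=1$ and $e(i)=0$. If the common node is not $a(*)$, the two expectations are $0$ and $(K-2)/K$. If it is $a(*)$, then $e(*)=0$, and they are $-2$ and $-1$. Both subcases give $\Gamma=-(K-2)/K^2$.

Thus the touch query $(i,j)$ determines $\Gamma_0+\Gamma_1$, regardless of $*$. This proves item 3. $\square$

### A.2 Proof of Lemma A.2

Set $L=r+2$, $q_0=3qr$, and $B=1000q_0L$. The algorithm makes at most $q_0n$ queries. Note that $q_0\ge L\ge3$ and $B^{5L}\le\Delta\le n$.

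**The base layout:** Take node sets $V_1,\dots,V_{L+1}$ at depths $1,\dots,L+1$, with $|V_1|=B^{2L+1}$ and $|V_t|=B^L$ for $t\ge2$. Each index $j$ also has private nodes $o_j$ and $o'_j$, at depths $0$ and $1$. Put $m_t=B^{L+1-t}$. The indices choose their edges independently:

- For $t\in[L]$, with probability $|V_t|m_t/n$, the index has *level $t$* and takes a uniform edge in $V_t\times V_{t+1}$.
- Otherwise it has level $0$ and takes the edge from $o_j$ to a uniform node of $V_1$.

Call an index *deep* if its level is at least $2$. An index is deep with probability at most $B^{2L}/n$, and it has level $0$ with probability at least $3/4$. We first run the algorithm on this layout and choose $*$ afterwards.

**Exposure:** For the analysis, process the queries one at a time. If two queried indices touch, both become *exposed*. We also expose an index *by force*, adding its edge to the history, as soon as it has taken part in $h=|V_1|/4$ queries. Finally, we expose the output by force if it is still unexposed.

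Suppose $u$ is unexposed. Condition on the history and on the edges of all other indices. The only constraint on $u$ is that it avoids the edges of the at most $h$ indices with which it has been queried. These edges contain at most $h$ nodes of $V_1$. So the constraint has prior probability at least $(3/4)^2>1/2$. Consequently:

$(\star)$ *Given the history and all other edges, any event about the edge of an unexposed index has at most twice its prior probability.*

**Bad events:** We bound the probabilities of four events.

$\mathcal E_1$: *a deep index is exposed by force.* There are at most $2q_0n/h+1\le9q_0n/B^{2L+1}$ forced exposures. By $(\star)$, $\Pr[\mathcal E_1]\le18q_0/B<0.01$.

$\mathcal E_2$: *some query joins two deep indices that were both unexposed at the start of its round.* The queries of a round are determined by the history at its start. Applying $(\star)$ twice at that time gives $\Pr[\mathcal E_2]\le q_0n\,(2B^{2L}/n)^2<0.01$.

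$\mathcal E_3$: *for some $2\le t\le L$, at least $m_{t-1}/4$ indices of level $t$ become exposed by touching.* For any fixed node, the prior probability that an index has level $t$ and contains that node is at most $m_t/n$. A query involves two indices, and each has two endpoints. By $(\star)$, one query therefore exposes at most $8m_t/n$ indices of level $t$ by touching, in expectation. Markov's inequality and a union bound give $\Pr[\mathcal E_3]\le32q_0L/B<0.04$.

$\mathcal E_4$: *for some $t\in[L]$, a node of $V_t$ has fewer than $m_t/4$ distinct out-neighbors.* Each of the node's $B^L$ possible out-edges is present with probability at least $1-e^{-m_t/B^L}\ge m_t/(2B^L)$. These occupancy indicators are negatively associated, so the Chernoff bound applies to their sum [DR98]. A given node fails with probability at most $e^{-m_t/16}\le e^{-B/16}$. Since $\ln B\le4q_0$, we get $\Pr[\mathcal E_4]\le2B^{2L+1}e^{-B/16}<0.01$.

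With probability more than $1/2$, none of these events occurs. Assume this for the next two steps.

**One level per round:** We claim that after round $z$, every exposed index has level at most $z+1$. Let $u$ have level at least $3$ and be first exposed in round $z$. Since $\mathcal E_1$ fails, $u$ touched some index $v$ in a query. The level of $v$ is at least that of $u$ minus one, so $v$ is deep. Since $\mathcal E_2$ fails, $v$ was exposed before the round. By induction, $v$ has level at most $z$, which proves the claim.

**An undismissed threat:** By the claim and the failure of $\mathcal E_1$, the output $j$ has level $t\le r+1=L-1$. Its head $a\in V_{t+1}$ has at least $m_{t+1}/4$ out-neighbors. Fewer than $m_{t+1}/4$ indices of level $t+2$ are exposed; if $t+2=L+1$, there are none. Hence some out-neighbor $a'$ of $a$ is not the tail of any exposed index.

**Planting the optimum:** Independently of the base layout, choose a uniform $\tau\in[L]$ and a uniform pair $(y,y')\in V_\tau\times V_{\tau+1}$. For every index $u$ with tail $y'$, replace its edge by $(o_u,o'_u)$. If some index has edge $(y,y')$, it is now terminal, and we take it as $*$. Otherwise we take any terminal index. This defines the distribution in the lemma.

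Given a base layout with no bad event, $(y,y')=(a,a')$ with probability at least $1/(LB^{3L+1})$. In that case, every replaced index was unexposed. All its queries were answered "no", and they still are. The other answers do not change. So the algorithm again outputs $j$, whose edge is unchanged, and $*$ follows $j$. The overall probability is at least $1/(2LB^{3L+1})\ge B^{-5L}\ge1/\Delta$. $\square$

## B Constant-round algorithm with $\alpha=4$

The algorithm combines two procedures. The first finds the scale of the problem.

**Lemma B.1.** *Using $O(n(\log^2n+\log(1/\delta)))$ queries in four rounds, one can find and query the row of an index $i_0$ such that $\hat W(H_{i_0})\le3(\mathsf{OPT}+\epsilon')$ with probability at least $1-\delta/2$. This also holds in the metric model.*

By (2), $H_{i_0}$ is within $\mathsf{OPT}+\hat W(H_{i^*})+\hat W(H_{i_0})\le5\,\mathsf{OPT}+4\epsilon'$ of $P$. This proves the upper bound in Theorem 4.

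**Lemma B.2.** *Let $g\in(0,1)$, and let $J\subseteq[n]$ be a nonempty set of diameter at most a known $D_0>0$. With probability at least $1-\delta/2$, one can find $c\in J$ such that*
$$d(c,j)\le3\hat W(H_j)+2gD_0\qquad\text{for all }j\in J.$$
*The numbers of queries, rounds, and operations are as in Theorem 2, with $g$ in place of $\gamma$.*

*Proof of Theorem 2.* Apply Lemma B.1. Let $\omega=\hat W(H_{i_0})$ and $J=\{j:d(i_0,j)\le3\omega\}$. If $\omega=0$, output $c=i_0$. Otherwise output the index $c$ from Lemma B.2, with $D_0=6\omega$ and $g=\gamma/36$.

Write $W^*=\hat W(H_{i^*})\le\mathsf{OPT}+\epsilon'$. By (2), $d(i_0,i^*)\le\omega+W^*$. If $W^*\ge2\omega$, then $d(c,i^*)\le4\omega+W^*\le3W^*$. Otherwise $i^*\in J$, and $d(c,i^*)\le3W^*+\gamma\omega/3$. In both cases,
$$\|H_c-P\|_{\mathrm{TV}}\le\mathsf{OPT}+(3+\gamma)(\mathsf{OPT}+\epsilon')\le(4+\gamma)\mathsf{OPT}+\epsilon/2.$$
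For $\gamma=\epsilon/2$, this is at most $4\,\mathsf{OPT}+\epsilon$. $\square$

Both lemmas use the following observation.

**Sampling fact.** Let $\mathcal F$ be a fixed family of subsets of $A\subseteq[n]$, and let $R$ consist of $M$ independent uniform draws from $A$. A set with more than $M$ elements avoids $R$ with probability at most $e^{-M^2/n}$. So, except with probability $|\mathcal F|e^{-M^2/n}$, every member of $\mathcal F$ that avoids $R$ has at most $M$ elements.

### B.1 Proof of Lemma B.1

Say that $i$ *dominates* $j$ if $\hat w_j(H_i)\le\hat w_i(H_j)$. In any set of indices, some member dominates at least half of the set, counting itself. So, once all its pairs have been queried, a greedy procedure finds at most $1+\log_2n$ members that dominate the whole set.

Take $M=\Theta\big(\sqrt{n(\log^2n+\log(1/\delta))}\big)$. The four rounds are:

1. Query all pairs among $M$ random indices, and find a greedy dominating set $D_1$ for them.
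2. Query the rows of $D_1$. Let $E$ be the set of indices not dominated by $D_1$. Abort if $|E|>M$.
3. Query all pairs in $E$, and find a greedy dominating set $D_2$ for $E$.
4. Query the rows of $D_2$.

There are at most $(n+1)^{1+\log_2n}$ possible sets $D_1$, and each leaves a fixed set undominated. By the sampling fact, we abort with probability at most $\delta/2$.

Otherwise, some $i\in D_1\cup D_2$ dominates $i^*$. By (2), $d(i,i^*)\le2(\mathsf{OPT}+\epsilon')$, and hence $\hat W(H_i)\le3(\mathsf{OPT}+\epsilon')$. Return the member of $D_1\cup D_2$ with the smallest $\hat W$. $\square$

### B.2 Proof of Lemma B.2

Divide all distances and semi-distances by $D_0$, and $\phi$ by $\sqrt{D_0}$. The convex hull of $\phi(J)$ now has diameter at most $1$. For any $x,y,z$ in it,
$$\big|\,\|x-y\|^2-\|x-z\|^2\,\big|\le2\|y-z\|.\tag{4}$$

Set $\theta=g/12$, $\eta=g^2/48$, and $\kappa=\lceil4/\eta^2\rceil$. A *level* is a multiple of $1/\lceil3/g\rceil$ in $[0,1]$. At level $t$, we say that:

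- $k$ *refutes* $j$ if $\hat w_k(H_j)>t$;
- $j$ is *valid* if no index refutes it;
- $j$ *threatens* $c$ if $d(c,j)>3t+g$.

A *$\Phi$-cluster* is a triple $(A,t,\nu)$. Here $A\subseteq J$, $t$ is a level, and $\nu$ is uniform on a list of at most $\kappa$ members of $J$, called its *probes*. We require
$$\mathrm{Var}(\nu)\le\Phi-t,\qquad\|\phi(j)-m(\nu)\|^2\le\Phi-t\quad\text{for all }j\in A.$$
A *$\Phi$-cover of $c$* is a collection of $\Phi$-clusters with the following property: if $j\in J$ is valid and threatens $c$ at level $t$, then $j$ lies in a cluster of level $t$.

Given $U\subseteq J$, a distribution on $U$ is *robust at level $t$* if each $k\in U$ refutes at most $\theta$ of its mass at that level. We prove the next two lemmas in Sections B.3 and B.4.

**Lemma B.3.** *Suppose all pairs in $U$ have been queried. Given a nonempty $R\subseteq U$, a level $t$, and a real number $\rho$, one can find one of the following in $|U|^2\,\mathrm{poly}(1/g,\log n)$ operations:*

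*(a) A distribution on $R$ that is robust at level $t$ and has variance at least $\rho-2\eta$.*

*(b) A certificate. This is a set $D\subseteq U$ with $|D|\le1+\theta^{-1}\ln n$, possibly together with a uniform distribution $\nu$ on a list of $\kappa$ members of $R$ with $\mathrm{Var}(\nu)\le\rho$. It accounts for every $j\in R$, meaning that a member of $D$ refutes $j$ at level $t$, or $\nu$ is present and $\|\phi(j)-m(\nu)\|^2\le\rho$.*

**Lemma B.4.** *Fix $U$ and a $\Phi$-cluster $(A,t,\nu)$. The following cannot all exist:*

- *a distribution $\mu_0$ on $A\cap U$, robust at level $t$, with $\mathrm{Var}(\mu_0)\ge\Phi-t-3\eta$;*
- *for each probe $c$ of $\nu$, a level $t_c$ and a distribution $\mu_c$ on $U$ that is robust at level $t_c$, is supported on indices threatening $c$ at that level, and has $\mathrm{Var}(\mu_c)\ge\Phi-t_c-3\eta$.*

---

**Algorithm 1** turns a $\Phi$-cover of $c_0$ into a $(\Phi-\eta)$-cover of some index.

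1. Query the rows of all probes in the cover.
2. For each cluster $(A,t,\nu)$, create a *task* $(A,t)$ owned by $c_0$. For each probe $c$ and level $t$, create a task $(A,t)$ owned by $c$, where $A$ is the set of $j\in J$ that threaten $c$ at level $t$. If $c_0$ is also a probe, it counts as two separate owners. Give every owner an empty new cover.
3. **While** every owner has a task with $A\ne\emptyset$:
   - (i) For each nonempty task, let $R=A$ if $|A|\le M$. Otherwise let $R$ be the set obtained from $M$ uniform draws from $A$. Query all pairs in the union $U$ of these sets.
   - (ii) Apply Lemma B.3 to each nonempty task, with $\rho=\Phi-\eta-t$.
   - (iii) Query the rows of all indices appearing in the resulting certificates.
   - (iv) For each task with a certificate, do the following. If $\nu$ is present, add the cluster $(\{j\in A:\|\phi(j)-m(\nu)\|^2\le\rho\},t,\nu)$ to its owner's new cover. Delete from $A$ every index that the certificate accounts for. Abort if more than $M$ indices remain in $A$.
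4. **Return** an owner whose tasks are all empty, together with its new cover.

---

**Accuracy:** An index leaves a task only if it is refuted or placed in a new $(\Phi-\eta)$-cluster. So Algorithm 1 returns a $(\Phi-\eta)$-cover.

Start with any $c_0\in J$ and $\Phi=2$. For each level $t$, take the cluster with $A=J$ and the single probe $c_0$. Run Algorithm 1 for $\lfloor2/\eta\rfloor+1$ stages. Then $\Phi<0$, so no $\Phi$-cluster exists, and the final index $c$ has an empty cover.

If $j\in J$ has $\hat W(H_j)\le1$, let $t$ be the least level with $t\ge\hat W(H_j)$. At this level $j$ is valid, so $d(c,j)\le3t+g\le3\hat W(H_j)+2g$. If $\hat W(H_j)>1$, this bound is trivial.

**Progress:** In every iteration, some task receives a certificate. Suppose not. Take a nonempty task of $c_0$ and the cluster it came from. For each probe of that cluster, take one of its nonempty tasks. The distributions returned for these tasks contradict Lemma B.4.

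A certificate empties a task of size at most $M$. Unless we abort, it reduces a larger task to size at most $M$. So each task receives at most two certificates.

**Rounds of adaptivity:** A task of size at most $M$ creates at most one cluster. A larger task creates at most two, and at most one of them has size greater than $M$. By induction, after $z$ stages the cover has at most $z+1$ clusters per level, at most one of which has size greater than $M$.

There are $O(g^{-2})$ stages and $O(g^{-1})$ levels, and $\kappa=O(g^{-4})$. So a stage has $O(g^{-3})$ clusters and $T=O(g^{-8})$ tasks. It has at most $2T$ iterations of two rounds each. The total is $O(g^{-10})$ rounds.

**Confidence and cost:** Fix a task just before it is sampled. The set that a certificate leaves unaccounted for is determined by $(D,\nu)$ and the fixed table of answers. There are at most $(n+1)^{\kappa+1+\theta^{-1}\ln n}$ choices of $(D,\nu)$, and the actual leftover set avoids $R$. We sample $\mathrm{poly}(1/g)$ times in total. By the sampling fact, a choice
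$$M^2=n\cdot\mathrm{poly}(1/g)\cdot(\log^2n+\log(1/\delta))$$
makes the probability of aborting at most $\delta/2$. A round asks either at most $(TM)^2$ pairs or $\mathrm{poly}(1/g)\log n$ rows. Lemma B.3 gives the bound on operations. $\square$

### B.3 Proof of Lemma B.3

To *prune* a set $O\subseteq R$, start with $D=\emptyset$. While $O\ne\emptyset$ and some $k\in U$ refutes more than a $\theta$ fraction of $O$, add $k$ to $D$ and delete the indices it refutes. This takes at most $1+\theta^{-1}\ln n$ steps. Afterwards, either $O$ is empty or its uniform distribution is robust.

First prune a copy of $R$. If it becomes empty, return $D$ without a list. Otherwise we have a robust distribution $\mu$. While $\mathrm{Var}(\mu)<\rho-2\eta$, prune the set
$$O=\{j\in R:\|\phi(j)-m(\mu)\|^2>\rho-\eta\}.$$

**Case 1: some indices remain.** Let $\mu'$ be uniform on them, and replace $\mu$ by $(1-\eta/2)\mu+(\eta/2)\mu'$. Mixtures of robust distributions are robust. The variance increases by
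$$\frac\eta2\Big(\mathbf E_{j\sim\mu'}\|\phi(j)-m(\mu)\|^2-\mathrm{Var}(\mu)\Big)-\frac{\eta^2}4\|m(\mu')-m(\mu)\|^2\ \ge\ \frac{\eta^2}4.$$
Variances are at most $1/2$ by (3), so this case occurs at most $2/\eta^2$ times. If the variance reaches $\rho-2\eta$, we have outcome (a).

**Case 2: pruning empties $O$.** We replace $\mu$ by a short list. Define
$$\psi(j)=\big(\phi(j)-m(\mu),\ \|\phi(j)-m(\mu)\|^2-\mathrm{Var}(\mu)\big).$$
Under $\mu$, this vector has mean zero and $\mathbf E\|\psi\|^2\le1/2+1/4<1$. So for every vector $\Sigma$, some $j$ in the support has $\|\Sigma+\psi(j)\|^2\le\|\Sigma\|^2+1$. Choose $\kappa$ indices greedily in this way, and let $\nu$ be uniform on the resulting list. Then $\|\mathbf E_\nu\psi\|\le\kappa^{-1/2}\le\eta/2$.

It follows that $\|m(\nu)-m(\mu)\|\le\eta/2$ and $\mathrm{Var}(\nu)\le\mathrm{Var}(\mu)+\eta/2\le\rho$. Every member of the original set $O$ is refuted by $D$. Every other $j\in R$ satisfies $\|\phi(j)-m(\nu)\|^2\le\rho$ by (4). This is outcome (b). $\square$

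### B.4 Proof of Lemma B.4

Let $\mu$ and $\mu'$ be robust at levels $t_1$ and $t_2$, and draw $i\sim\mu$ and $j\sim\mu'$ independently. Except with probability $2\theta$, we have both $\hat w_j(H_i)\le t_1$ and $\hat w_i(H_j)\le t_2$. Since $d\le1$, (2) and (3) give
$$\|m(\mu)-m(\mu')\|^2+\mathrm{Var}(\mu)+\mathrm{Var}(\mu')\le t_1+t_2+2\theta.\tag{5}$$

Suppose the distributions in the lemma exist. For $c\sim\nu$, let $\bar t$, $\bar v$, and $\bar m$ be the expectations of $t_c$, $\mathrm{Var}(\mu_c)$, and $m(\mu_c)$. Let $Y=\mathbf E\|m(\mu_c)-\bar m\|^2$.

Apply (5) to $\mu_c$ and $\mu_{c'}$, and average over independent $c,c'\sim\nu$:
$$Y+\bar v\le\bar t+\theta.\tag{6}$$
Apply (5) to $\mu_c$ and $\mu_0$, and average over $c$:
$$\|\bar m-m(\mu_0)\|^2+Y+\bar v+\mathrm{Var}(\mu_0)\le\bar t+t+2\theta.$$
Since $\mu_0$ is supported in the cluster, $\|m(\mu_0)-m(\nu)\|^2+\mathrm{Var}(\mu_0)\le\Phi-t$. Hence $\|m(\mu_0)-m(\nu)\|\le\sqrt{3\eta}$. Using (4) and the lower bound on $\mathrm{Var}(\mu_0)$, we obtain
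$$\|\bar m-m(\nu)\|^2+Y+\bar v\le\bar t+2t-\Phi+2\theta+3\eta+2\sqrt{3\eta}.\tag{7}$$

Each $\mu_c$ is supported on threats to $c$. Separating means from fluctuations and using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, we get
$$3\bar t+g<\mathbf E\|m(\mu_c)-\phi(c)\|^2+\bar v\le\|\bar m-m(\nu)\|^2+2Y+2\,\mathrm{Var}(\nu)+\bar v.$$
Substituting (7), (6), and $\mathrm{Var}(\nu)\le\Phi-t$ yields
$$\bar t+\bar v+g<\Phi+3\theta+3\eta+2\sqrt{3\eta}.$$
By assumption, $\bar t+\bar v\ge\Phi-3\eta$. Therefore
$$g<3\theta+6\eta+2\sqrt{3\eta}=\frac g4+\frac{g^2}8+\frac g2<g,$$
a contradiction. $\square$

## C Matching the lower bound when OPT is known

*Proof of Theorem 3.* Say that $k$ refutes $j$ if $\hat w_k(H_j)>\mathsf{OPT}+\epsilon'$, and let $N(j)$ be the set of indices that refute $j$. By (2), $N(i^*)=\emptyset$. Start from any index $i$ and repeat two rounds:

1. Query the row of $i$, and let $m=|N(i)|$. If $m=0$, output $i$.
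2. Query each $j\in N(i)$ against $\lceil qn/m\rceil$ independent uniform indices. If these queries refute every such $j$, output $i$. Otherwise replace $i$ by some $j\in N(i)$ that they did not refute.

A round has at most $(q+1)n$ queries. When we output $i$, we know that $i^*\notin N(i)$. Then (2) gives $\|H_i-P\|_{\mathrm{TV}}\le3\,\mathsf{OPT}+2\epsilon'$.

An index $j$ with $|N(j)|>m/\sqrt q$ escapes refutation with probability at most $e^{-\sqrt q}$. Take a union bound over all indices and the first $1+\log_2n$ repetitions. Except with probability $n^2e^{-\sqrt q}\le\delta$, each replacement divides $m$ by at least $\sqrt q\ge2$. The algorithm then stops within $2+2\log n/\log q$ repetitions, and we abort if it has not. $\square$

## References

[AAC+26] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

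[AACS26] A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal. How fast can you find a good hypothesis? COLT, 2026. arXiv:2509.03734.

[ABS24] M. Aliakbarpour, M. Bun, and A. Smith. Optimal hypothesis selection in (almost) linear time. NeurIPS, 2024.

[BKM19] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

[DeL97] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DR98] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

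[GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. COLT, 2020.

[KPRW25] G. Kamath, A. F. Pour, M. Regehr, and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffe graph. arXiv:2509.16180, 2025.

[KST26] S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[MS08] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. COLT, 2008.

[PAA24] A. F. Pour, H. Ashtiani, and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. COLT, 2024.

[Rei85] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*, 1985.

[Zou26] L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.
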